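# Sharp Thresholds for the Agreement of the Largest Entries of Ultra-High-Dimensional Sample Covariance and Correlation Matrices

Claude

*Autonomous unpublished manuscript*

Let $T_n$ and $L_n$ be the largest absolute off-diagonal entries of the sample covariance and correlation matrices of $n$ observations of $p$ independent standardized variables, not necessarily identically distributed. Under a moment condition, Ding showed that $n(T_n^2-L_n^2)\to0$ almost surely when $p$ is proportional to $n$. We determine how far this extends for uniformly sub-Gaussian variables with kurtosis bounded away from 1, in the range $p\to\infty$, $\log p=o(n)$. Convergence in probability holds if and only if $\log p=o(\sqrt n)$. For nondecreasing $p$, almost sure convergence holds if and only if $\log p=o(\sqrt{n/\log n})$. Both statistics keep their Gumbel limits after population-dependent centering. We find their subsequential joint limits when $\log p$ has order $\sqrt n$. Beyond that order they are asymptotically independent and, with probability tending to one, are attained by different pairs of variables.

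## 1. Introduction

A standard test for the independence of many variables rejects when some sample correlation is too large. For i.i.d. entries and $p$ proportional to $n$, Jiang [1] found the extreme value limit of $L_n$. Li, Qi, and Rosalsky [2] gave the necessary and sufficient tail condition under finite variance. Ding [3] allowed the variables to have different distributions. The results on $L_n$ in [3] are deduced from those on $T_n$ through the almost sure relation
$$n(T_n^2-L_n^2)\longrightarrow0; \tag{1}$$
see [3, equation (58)]. Ding also asked whether the identical distribution assumption can be removed when $p/n\to\infty$.

For i.i.d. entries, that regime was studied by Cai and Jiang [4]. Shao and Zhou [5] obtained the limit law of $L_n$ up to $\log p=o(\sqrt n)$ and left the rest of the range $\log p=o(n)$ open. Cai and Jiang [6] treated all growth rates for spherical data. Heiny, Mikosch, and Yslas [7] proved point process limits for both matrices up to $\log p=o(n^{1/3})$. The usual proof of (1) bounds all $p$ sample variances at once. For sub-Gaussian data it gives an error of order $(\log p)^{3/2}/\sqrt n$, so it too stops at $n^{1/3}$. To our knowledge, neither the true range of (1) nor the joint behavior of $T_n$ and $L_n$ outside that range has been determined.

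We settle both questions for sub-Gaussian populations with $\log p=o(n)$ and kurtosis bounded away from 1. The lower bounds hold for every such population. We also answer Ding's question for the two limiting distributions, in the sub-Gaussian case, throughout $\log p=o(n)$. The proofs use Poisson approximation, as in [1], and Cramér's conjugate method. The latter was applied to sample correlations in [5] and to smooth functions of means in [8]. Section 2 states the results. Section 3 gives the lemmas and then the proofs.

## 2. Main Results

Let $\{x_{ik}:i,k\ge1\}$ be independent real random variables. The $k$th observation is $(x_{1k},\dots,x_{pk})^T$, where $p=p_n$. With $\bar x_i=n^{-1}\sum_{k\le n}x_{ik}$, put
$$\omega_{ij}=\frac1n\sum_{k=1}^n(x_{ik}-\bar x_i)(x_{jk}-\bar x_j),\qquad \hat\rho_{ij}=\frac{\omega_{ij}}{\sqrt{\omega_{ii}\omega_{jj}}}, \tag{2}$$
where $0/0=0$, and
$$T_n=\max_{1\le i<j\le p}|\omega_{ij}|,\qquad L_n=\max_{1\le i<j\le p}|\hat\rho_{ij}|. \tag{3}$$
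Let $\mathcal E_n$ be the event that some pair attains both maxima. Write $\gamma_i=Ex_{i1}^3$, $\kappa_i=Ex_{i1}^4$, $\kappa_*=\inf_i\kappa_i$, and $\kappa^*=\sup_i\kappa_i$. We use the following assumptions.

- (i) For each $i$, the variables $x_{i1},x_{i2},\dots$ have a common law $F_i$ with mean 0 and variance 1. Moreover, $\sup_iE\exp(c_0x_{i1}^2)<\infty$ for some $c_0>0$.
- (ii) $p\to\infty$ and $\log p=o(n)$.
- (iii) $\kappa_*>1$.

**Theorem 1.** *Under (i)–(iii), the following are equivalent:*

- *(a) $\log p=o(\sqrt n)$;*
- *(b) $n(T_n^2-L_n^2)\to0$ in probability;*
- *(c) $P(\mathcal E_n)\to1$.*

*If, in addition, $p_n$ is nondecreasing, then $n(T_n^2-L_n^2)\to0$ almost surely if and only if $\log p=o(\sqrt{n/\log n})$.*

To describe the limit laws, define for $0\le s\le2$
$$Y_{ij,s}=\hat\rho_{ij}(\omega_{ii}\omega_{jj})^{s/2},\qquad \lambda_s(a)=\sum_{i<j\le p}P(nY_{ij,s}^2>a),\qquad a_{n,s}=\inf\Big\{a:\lambda_s(a)\le\frac1{\sqrt{8\pi}}\Big\}. \tag{4}$$
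Thus $s=0$ gives the correlations and $s=1$ gives the covariances. Set
$$\tau_{ij}=\kappa_i+\kappa_j-2,\qquad d_{ij}=6+3\gamma_i^2\gamma_j^2-(\kappa_i-3)(\kappa_j-3), \tag{5}$$
$$w_{ij}(a,s)=\sqrt{\frac2{\pi a}}\,\cosh\Big(\frac{\gamma_i\gamma_ja^{3/2}}{6\sqrt n}\Big)\exp\Big\{-\frac a2-\frac{(d_{ij}-3s^2\tau_{ij})a^2}{24n}\Big\}, \tag{6}$$
and $G(t)=\exp\{-e^{-t/2}/\sqrt{8\pi}\}$.

**Theorem 2.** *Under (i) and (ii), for every real $t$,*
$$P(nL_n^2-a_{n,0}\le t)\to G(t),\qquad P(nT_n^2-a_{n,1}\le t)\to G(t), \tag{7}$$
*and both centerings are asymptotic to $4\log p$. If $\log p=o(n^{3/5})$, then $a_{n,s}$ may be replaced by any sequence $a\sim4\log p$ with $\sum_{i<j}w_{ij}(a,s)\to1/\sqrt{8\pi}$. If $\log p=o(n^{1/3})$, both centerings may be replaced by $4\log p-\log\log p$.*

Let $\nu_n$ be the law of $\tau_{ij}$ when the pair is drawn with probability proportional to $w_{ij}(a_{n,0},0)$. The $\tau_{ij}$ are bounded, so every subsequence of $\nu_n$ has a weakly convergent subsequence. Theorems 2–4 also hold along subsequences of $n$, with the same proofs.

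**Theorem 3.** *Assume (i), (ii), $\log p/\sqrt n\to y\in[0,\infty)$, and $\nu_n\to\nu$ weakly. Let $\Delta=4y\sqrt\tau\,\mathcal N$, where $\tau\sim\nu$ and $\mathcal N$ is an independent standard normal variable. Let $\Delta'$ be an independent copy of $\Delta$. Then, for all real $t,t'$ and all $b\ne0$,*
$$P(nL_n^2-a_{n,0}\le t,\ nT_n^2-a_{n,0}\le t')\to\exp\Big\{-\frac{E\max(e^{-t/2},e^{(\Delta-t')/2})}{\sqrt{8\pi}}\Big\}, \tag{8}$$
$$P\big(n(T_n^2-L_n^2)\le b\big)\to\frac{P(\Delta\le b)}{E\max(1,e^{(\Delta-b)/2})}, \tag{9}$$
$$P(\mathcal E_n)\to E\,\frac1{E[\max(1,e^{(\Delta'-\Delta)/2})\mid\Delta]}. \tag{10}$$

Choose a pair attaining $T_n$. Let $K_n$ be its rank among the correlations, that is, the number of pairs whose absolute correlation is at least as large as its own.

**Theorem 4.** *Assume (i)–(iii) and $\delta_n:=(\log p)^2/n\to\infty$. Then*
$$P(nL_n^2-a_{n,0}\le t,\ nT_n^2-a_{n,1}\le t')\to G(t)G(t'),\qquad P(\mathcal E_n)\to0, \tag{11}$$
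*and*
$$\begin{aligned}8(\kappa_*-1)-o_P(1)&\le n(T_n^2-L_n^2)/\delta_n\le8(\kappa^*-1)+o_P(1),\\ 4(\kappa_*-1)-o_P(1)&\le(\log K_n)/\delta_n\le4(2\kappa^*-\kappa_*-1)+o_P(1).\end{aligned} \tag{12}$$

The bounds in (12) match when all kurtoses are equal. For normal data in this regime, the pair with the largest covariance has rank $\exp\{(8+o_P(1))(\log p)^2/n\}$ among the correlations.

*Remark 1.* The term $\log\log p$ carries a minus sign, as in [1]; it is printed with a plus sign in [3]. For normal data with $\log p\sim y\sqrt n$, formula (6) recovers the shift $-8y^2$ of [6]. For i.i.d. data with skewness $\gamma$ and $\log p=o(\sqrt n)$, it gives the shift $2\log\cosh z$, where $z=4\gamma^2(\log p)^{3/2}/(3\sqrt n)$. The shift stated in [5, Theorem 2.2] is $2z$. The bounded difference arises because skewness enters the two tails with opposite signs.

*Remark 2.* If all $\kappa_i$ equal $\kappa$, then (8) is, after standardizing the margins, the Hüsler–Reiss law [9] with parameter $y\sqrt{2(\kappa-1)}$. In general it is a max-mixture of shifted Hüsler–Reiss laws; compare [10]. The right side of (10) is an extremal concurrence probability in the sense of [11].

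*Remark 3.* Different marginal laws produce new effects when $y>0$. If the $F_i$ alternate between two symmetric laws with different kurtoses, then $\nu$ has three atoms and $\Delta$ is not normal. Since (8) determines the law of $\Delta$, the limit is not a Hüsler–Reiss law.

Next, let $F_i$ be one fixed law with nonzero skewness and kurtosis $\kappa$ for prime $i$, and let all other $F_i$ be symmetric. Pairs of primes form a proportion of order $1/n$, but the hyperbolic cosine in (6) multiplies their weights by at least $\exp(cn^{1/4})$. Hence $\nu$ is the point mass at $2\kappa-2$. A set of variables of density zero therefore determines the joint limit.

*Remark 4.* For i.i.d. entries, (iii) excludes only the symmetric law on $\{-1,1\}$. This exception is real: for that law, (1) holds in probability throughout (ii). We verify this at the end of Section 3.

A sub-Gaussian assumption is needed to cover the whole range (ii), even for i.i.d. entries [5, Theorem 2.1]. We do not claim that it is the weakest assumption at the thresholds themselves. The case where $\log p$ has order $n$ is not treated here.

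## 3. Proof of Main Results

Assume (i) throughout. Write $\ell=\log p$, $a_s=a_{n,s}$, $\tau_*=2\kappa_*-2$, and $\tau^*=2\kappa^*-2$. Positive constants $c,C$ depend only on the bounds in the assumptions. All error terms are uniform in the pair, in the sign introduced next, and in $s\in[0,2]$.

Fix a pair $\alpha=\{i,j\}$ and a sign $\varepsilon=\pm1$. With $X=x_{ik}$ and $X'=\varepsilon x_{jk}$, consider
$$V=(X,\ X',\ X^2-1,\ X'^2-1,\ XX'),$$
and let $\bar V$ be its average over $k\le n$. Define
$$q(v)=(1+v_3-v_1^2)(1+v_4-v_2^2),\qquad g_s(v)=(v_5-v_1v_2)\,q(v)^{(s-1)/2}. \tag{13}$$
The functions $g_s$ have bounded derivatives of each order on $|v|\le1/5$, and $\nabla g_s(0)$ is the coordinate vector $e_5$. Put $q_\alpha=q(\bar V)=\omega_{ii}\omega_{jj}$. When $q_\alpha>0$,
$$\varepsilon Y_{\alpha,s}=g_s(\bar V),\qquad \omega_\alpha^2=\hat\rho_\alpha^2q_\alpha. \tag{14}$$

By (i), $EV=0$ and $Ee^{c|V|}\le C$. Hence $\Lambda(\theta)=\log Ee^{\theta\cdot V}$ has uniformly bounded derivatives of each order in a fixed ball about 0. Bernstein's inequality gives
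$$P(|\bar V|>z)\le10e^{-cnz^2},\qquad0\le z\le1. \tag{15}$$
The covariance matrix $\Sigma$ of $V$ may be singular, but it always satisfies $\Sigma e_5=e_5$.

**Lemma 1** (see Theorem 2 in [12]). *Let $(\xi_u)$ be a finite family of indicators. Suppose that $u\in B_u$ and that $\xi_u$ is independent of $(\xi_v)_{v\notin B_u}$. Put*
$$\beta_1=\sum_u\sum_{v\in B_u}E\xi_uE\xi_v,\qquad\beta_2=\sum_u\sum_{v\in B_u\setminus\{u\}}E\xi_u\xi_v.$$
*The total variation distance between $(\xi_u)$ and a family of independent Poisson variables with the same means is at most $4(\beta_1+\beta_2)$.*

**Lemma 2.** *For $|r|\le c$, the equations*
$$m=\nabla\Lambda(\theta),\qquad\theta=\zeta\nabla g_s(m),\qquad g_s(m)=r \tag{16}$$
*have a unique solution $(\theta,\zeta)$ near zero. It is smooth in $r$ and satisfies*
$$\zeta=r+O(r^2),\qquad m=re_5+O(r^2),\qquad m_3+m_4=\tfrac12s\tau_\alpha r^2+O(r^3). \tag{17}$$
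*The function $I_s(r)=\theta\cdot m-\Lambda(\theta)$ satisfies $I_s'(r)=\zeta$ and*
$$I_s(r)=\frac{r^2}2-\frac{\varepsilon\gamma_i\gamma_j}6r^3+\frac{d_\alpha-3s^2\tau_\alpha}{24}r^4+O(r^5). \tag{18}$$

*Proof.* The map
$$(\theta,\zeta)\mapsto\big(\theta-\zeta\nabla g_s(\nabla\Lambda(\theta)),\ g_s(\nabla\Lambda(\theta))\big)$$
has the invertible derivative $(\theta,\zeta)\mapsto(\theta-\zeta e_5,\theta_5)$ at zero. Its higher derivatives are uniformly bounded. The inverse function theorem gives the solution and the first two relations in (17). Also $I_s'=\theta\cdot m'=\zeta\,(g_s(m))'=\zeta$.

Write $\sigma=(s-1)/2$, $\gamma=\varepsilon\gamma_i\gamma_j$, and $\tau=\tau_\alpha$. Since $m_1,\dots,m_4=O(\zeta^2)$, differentiating (13) gives
$$\theta_1,\theta_2=O(\zeta^3),\qquad\theta_3,\theta_4=\sigma\zeta^2+O(\zeta^3),\qquad\theta_5=\zeta+\sigma\zeta(m_3+m_4)+O(\zeta^5).$$
We expand $\nabla\Lambda$ in cumulants. Since $EV_3^2=EV_3V_5^2=\kappa_i-1$,
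$$m_3=(\kappa_i-1)(\sigma+\tfrac12)\zeta^2+O(\zeta^3).$$
The same holds for $m_4$ with $\kappa_j$, which completes (17). The third and fourth cumulants of $V_5$ are $\gamma$ and $\kappa_i\kappa_j-3$, so
$$m_5=\theta_5+\tfrac12\gamma\zeta^2+\big(\sigma\tau+\tfrac16(\kappa_i\kappa_j-3)\big)\zeta^3+O(\zeta^4).$$
Substituting in $r=m_5(1+\sigma(m_3+m_4))+O(\zeta^4)$ gives
$$r=\zeta+\tfrac12\gamma\zeta^2+B\zeta^3+O(\zeta^4),\qquad B=\tfrac12(s^2-1)\tau+\tfrac16(\kappa_i\kappa_j-3).$$
Thus $\zeta=r-\gamma r^2/2+(\gamma^2/2-B)r^3+O(r^4)$. Integration yields (18). $\square$

**Lemma 3.** *Let $N\le n\le n'\le2N$, let $r,r'>0$ be sufficiently small, and let $s,s'\in[0,2]$. Put $\varrho=0$ if $\alpha\ne\alpha'$, and $\varrho=\sqrt{n/n'}$ if $\alpha=\alpha'$. With sample sizes displayed,*
$$P\big(|Y_{\alpha,s}(n)|>r,\ |Y_{\alpha',s'}(n')|>r'\big)\le C\exp\Big\{-\frac{nr^2+n'r'^2}{2(1+\varrho)}+CN(r+r')^3\Big\}. \tag{19}$$

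*Proof.* Put $D=nr^2+n'r'^2$ and $\alpha'=\{i',j'\}$. By (15), outside probability $20e^{-D}$ both vectors $\bar V$ have norm at most $C(r+r')$. We have $g_s(v)=v_5+O(|v|^2)$. The event in (19) then implies, for one of four choices of signs,
$$S:=\pm r\sum_{k\le n}x_{ik}x_{jk}\pm r'\sum_{k\le n'}x_{i'k}x_{j'k}\ge D-CN(r+r')^3.$$
Products belonging to different pairs are uncorrelated, so $\operatorname{Var}S\le(1+\varrho)D$ in both cases. Taylor expansion in each column gives, for $0\le u\le1$,
$$\log Ee^{uS}\le\tfrac12u^2(1+\varrho)D+CN(r+r')^3.$$
Apply Markov's inequality with $u=1/(1+\varrho)$. $\square$

The first proposition describes one pair, conditioned to have a large value. The second collects the consequences for the whole matrix.

**Proposition 1.** *Let $r=r_n>0$ satisfy $r\to0$ and $nr^2\to\infty$. With $m$ from (16), put*
$$A=\{\varepsilon Y_{\alpha,s}>r\},\qquad U=\sqrt n(\bar V-m),\qquad Z=U_3+U_4.$$
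*As $n\to\infty$, the following hold.*

- *(a) $P(A)=(1+o(1))(2\pi nr^2)^{-1/2}e^{-nI_s(r)}$.*
- *(b) $P(|U|>z\mid A)\le Ce^{-cz^2}$ for $0\le z\le\sqrt n$.*
- *(c) $E[\varphi(Z)\mid A]-E\varphi(\sqrt{\tau_\alpha}\,\mathcal N)\to0$ for every bounded continuous $\varphi$.*
- *(d) If (iii) holds, $z\to\infty$, and $rz^2\to0$, then $P(Z\ge\tau_*z/2,\ |U|\le Cz\mid A)\ge e^{-Cz^2}$.*

**Proposition 2.** *Assume (ii). If $a\asymp\ell$, then*
$$P(nY_{\alpha,s}^2>a)=\exp\{-a/2+O(\ell^{3/2}n^{-1/2}+\log\ell)\}. \tag{20}$$
*If $a\sim a'\sim4\ell$, then*
$$P(nY_{\alpha,s}^2>a')=P(nY_{\alpha,s}^2>a)\exp\{-(\tfrac12+o(1))(a'-a)+o(1)\}, \tag{21}$$
$$P(nY_{\alpha,s}^2>a)=P(n\hat\rho_\alpha^2>a)\exp\{(2s^2\tau_\alpha+o(1))\ell^2/n+o(1)\}. \tag{22}$$
*Finally, let $a\sim4\ell$ and take a fixed number of disjoint Borel subsets of $\{(v,v'):\max(v,v')>a\}$, possibly depending on $n$. The numbers of points $(n\hat\rho_\alpha^2,n\omega_\alpha^2)$ in these sets are within $o(1)$ in total variation of independent Poisson variables with the same means. Each count has variance at most its mean plus $o(1)$.*

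*Proof of Proposition 1.* For uniformity, it suffices to treat an arbitrary sequence of pairs, signs, and values of $s$ along which $\tau_\alpha$ converges, say to $\tau$.

Put $h=\zeta\sqrt n$, $W=\nabla g_s(m)\cdot U$, and $f=e_3+e_4$. Then $h\to\infty$ and $h=o(\sqrt n)$. For $|u|\le r^{-1/2}$, let $P_u$ be the law under which the $n$ copies of $V$ are independent and exponentially tilted by $\theta+uf/\sqrt n$. Thus
$$\frac{dP}{dP_0}=e^{-nI_s(r)-hW},\qquad\frac{dP_u}{dP_0}=\frac{e^{uZ}}{E_0e^{uZ}}. \tag{23}$$
Since $e_5^T\Sigma f=0$ and $f^T\Sigma f=\tau_\alpha$, Taylor's formula gives
$$E_uW=O(|u|r+u^2/\sqrt n)=o(1),\qquad\operatorname{Var}_uW=1+o(1),$$
$$|E_uU|\le C|u|,\qquad E_uZ=(\tau+o(1))u,\qquad\log E_0e^{uZ}=(\tau+o(1))u^2/2.$$
The tilted summands are uniformly subexponential. The Berry–Esseen error for $W$ is therefore $O(n^{-1/2})=o(1/h)$. For every fixed bounded interval $J$,
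$$hP_u(hW\in J)\to|J|/\sqrt{2\pi}. \tag{24}$$
Moreover, for every interval $J$ of length 1 and $0\le z\le\sqrt n$,
$$hP_u(hW\in J,\ |U-E_uU|\ge z)\le Ce^{-cz^2}. \tag{25}$$
To see this, split the sample into two halves. One half must contribute a vector of norm at least $z/2$ to $U-E_uU$. By Bernstein's inequality this has probability at most $Ce^{-cz^2}$. Given that half, the contribution of the other half to $W$ must lie in an interval of length $1/h$. By the Berry–Esseen theorem this has probability at most $C/h$.

The event $|U|>\sqrt n/10$ has $P$-probability at most $Ce^{-cn}$ by (15). Since $e^{-nI_s(r)}/h=e^{-o(n)}$, it can be ignored in (a)–(c). On its complement,
$$h\sqrt n\,(\varepsilon Y_{\alpha,s}-r)=hW+O(r|U|^2). \tag{26}$$
On $A\cap\{k\le|U|<k+1\}$ we then have $hW\ge-Cr(k+1)^2$. Summing (25) over unit intervals and over integers $k$ gives
$$hE_0[e^{-hW};A,\ z<|U|\le\sqrt n/10]\le C\sum_{k\ge\lfloor z\rfloor}e^{Cr(k+1)^2-ck^2}\le Ce^{-c'z^2}. \tag{27}$$

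For fixed $J$ and $u$, (23) and (24) give
$$hE_0[e^{uZ};hW\in J]\to e^{\tau u^2/2}|J|/\sqrt{2\pi}.$$
By the continuity theorem for moment generating functions, the measures $hP_0(hW\in J,\ Z\in\cdot)$ converge weakly to $|J|/\sqrt{2\pi}$ times the law $N(0,\tau)$. Approximate $e^{-v}$ by step functions, and use (25) with $z=0$ for large $v$. This yields
$$hE_0[\varphi(Z)e^{-hW};hW>0]\to E\varphi(\sqrt\tau\,\mathcal N)/\sqrt{2\pi}.$$
Here $\{hW>0\}$ may be replaced by $A\cap\{|U|\le\sqrt n/10\}$. Indeed, on $|U|\le z$ with $z$ fixed, (24) and (26) show that the change is $o(1)$. The remaining contributions are at most $Ce^{-cz^2}$ by (25) and (27), and we let $z\to\infty$. Together with (23), this proves (a) and (c). Then (27) proves (b).

For (d), take $u=z$ and $D=\{1\le hW\le2,\ |U-E_zU|\le K\}$. By (24) and (25), $hP_z(D)\ge1/4$ for a large constant $K$. On $D$ we have $|U|\le Cz$ and $Z\ge\tau_*z/2$. Also $D\subset A$, by (26) and $rz^2\to0$. Since $E_0e^{zZ}\ge1$, formula (23) gives
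$$P(D)\ge e^{-nI_s(r)-2-Cz^2}/(4h).$$
Dividing by $P(A)$ proves (d). $\square$

*Proof of Proposition 2.* Apply Proposition 1(a) to both signs, with $r=\sqrt{a/n}$. Then (20) and (22) follow from (18). Formula (21) follows from
$$\frac d{da}\,nI_s(\sqrt{a/n})=\frac\zeta{2r}=\frac12+O(r).$$
Use Lemma 1 with one indicator for each pair and each set, and call two indicators neighbors when their pairs meet. There are $O(p^3)$ terms in $\beta_1+\beta_2$. Terms of $\beta_2$ with the same pair vanish. All other terms are at most $p^{-4+o(1)}$, by (20) and Lemma 3. Hence $\beta_1+\beta_2\to0$. The variance of a count is at most its mean plus $\beta_2$. $\square$

*Proof of Theorem 2.* For small fixed $\eta>0$, (20) gives $\lambda_s((4-\eta)\ell)\to\infty$ and $\lambda_s((4+\eta)\ell)\to0$. Thus $a_s\sim4\ell$. For every $\eta>0$,
$$\lambda_s(a_s)\le1/\sqrt{8\pi}\le\lambda_s(a_s-\eta).$$
It follows from (21) that
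$$\lambda_s(a_s+t)\to e^{-t/2}/\sqrt{8\pi}. \tag{28}$$
The Poisson approximation in Proposition 2 now gives (7).

If $\ell=o(n^{3/5})$ and $a\sim4\ell$, then $nr^5\to0$ for $r=\sqrt{a/n}$. Proposition 1(a) and (18) show that
$$P(nY_{\alpha,s}^2>a)=(1+o(1))\,w_\alpha(a,s). \tag{29}$$
Any sequence $a$ as in the theorem therefore satisfies $a-a_s\to0$, by (21). When $\ell=o(n^{1/3})$, substitution in (6) shows that $4\ell-\log\ell$ is such a sequence. $\square$

*Proof of Theorem 3.* For $s=0$ and $|U|\le\sqrt n/10$, formulas (13) and (17) give
$$q_\alpha-1=Z/\sqrt n+O(r^3+|U|^2/n). \tag{30}$$
Fix $t$ and condition on $\varepsilon\hat\rho_\alpha>r$, where $nr^2=a_0+t$. Then $n\hat\rho_\alpha^2=a_0+O_P(1)$ by Proposition 1(a), and $|U|=O_P(1)$ by Proposition 1(b). Since $\sqrt n\,r^3\to0$,
$$\Delta_\alpha:=n\omega_\alpha^2-n\hat\rho_\alpha^2=n\hat\rho_\alpha^2(q_\alpha-1)=4yZ+o_P(1).$$
By Proposition 1(c), (21), (28), and (29), every bounded Lipschitz $\varphi$ satisfies
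$$\sum_\alpha E[\varphi(\Delta_\alpha);\ n\hat\rho_\alpha^2>a_0+t]\to\frac{e^{-t/2}}{\sqrt{8\pi}}E\varphi(\Delta). \tag{31}$$

Let $\mu_n$ be the mean measure of the points $(n\hat\rho_\alpha^2-a_0,\ n\omega_\alpha^2-a_0)$. Let $\mu$ be the image of
$$\frac{e^{-t/2}}{2\sqrt{8\pi}}\,dt\otimes P(\Delta\in db)$$
under $(t,b)\mapsto(t,t+b)$. By (31), $\mu_n\to\mu$ weakly on each half-plane $(-K,\infty)\times\mathbb R$. By (22),
$$\mu_n(\mathbb R\times(t',\infty))=\lambda_1(a_0+t')\to\frac{e^{-t'/2}}{\sqrt{8\pi}}\int e^{2y^2\tau}\,\nu(d\tau).$$
The integral equals $Ee^{\Delta/2}$, so this limit is $\mu(\mathbb R\times(t',\infty))$. Thus no mass with large covariance escapes to $-\infty$ in the first coordinate. Hence $\mu_n\to\mu$ weakly on every set $\{\max(t,t')>-K\}$.

By Proposition 2, the point processes converge on these sets to a Poisson process with intensity $\mu$. Both marginals of $\mu$ are atomless, so each coordinate has an almost surely unique maximizer. Letting $K\to\infty$, the continuous mapping theorem applies to the two maxima and to the indicator of $\mathcal E_n$.

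The probability that all limiting points lie in $(-\infty,t]\times(-\infty,t']$ is the right side of (8). Call it $F(t,t')$. Direct integration gives
$$\int_{\mathbb R}F(t,t+b)\frac{e^{-t/2}}{2\sqrt{8\pi}}\,dt=\frac1{E\max(1,e^{(\Delta-b)/2})}=:\psi(b).$$
Apply Mecke's formula for Poisson processes to the point with the largest first coordinate. The difference of the maxima is at most $b$ with probability $P(\Delta\le b)\psi(b)$, and this function is continuous at every $b\neq0$. One point attains both maxima with probability $E\psi(\Delta)$. These are (9) and (10). $\square$

*Proof of Theorem 4.* Write $\delta=\delta_n$, so that $\delta=o(\ell)$. Put
$$\pi_\alpha=P(n\hat\rho_\alpha^2>a_0),\qquad H(s)=\sum_\alpha\pi_\alpha e^{2s^2\tau_\alpha\delta}.$$
For $a-a_0=O(\delta)$, formulas (21) and (22) give
$$\lambda_s(a)=H(s)\exp\{-(a-a_0)/2+o(\delta)\}. \tag{32}$$
Therefore $a_1-a_0=2\log H(1)+o(\delta)$. By (28),
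$$2\tau_*\delta-O(1)\le\log H(1)\le2\tau^*\delta.$$
Together with (7), this proves the first line of (12).

Fix $R\ge0$ and real $t,t'$. Let $a=a_0-2R\delta+t$ and $a'=a_1+t'$. Since $a^{1-s}a'^s=(1-s)a+sa'+O(\delta^2/\ell)$, formula (32) gives
$$\lambda_s(a^{1-s}a'^s)=H(s)H(1)^{-s}\exp\{(1-s)R\delta+o(\delta)\}. \tag{33}$$
We use this with the identity $nY_{\alpha,s}^2=(n\hat\rho_\alpha^2)^{1-s}(n\omega_\alpha^2)^s$, valid when $\omega_\alpha\ne0$.

For $0<s<1$, Hölder's inequality and $\sum\pi_\alpha\le1$ give $H(s)\le e^{-2s(1-s)\tau_*\delta}H(1)^s$. Hence
$$\sum_\alpha P(n\hat\rho_\alpha^2>a,\ n\omega_\alpha^2>a')\le\exp\{(1-s)(R-2s\tau_*)\delta+o(\delta)\}. \tag{34}$$
If $R<2\tau_*$, this tends to zero for $s$ close to 1. Take $R=0$. By (28), the mean number of pairs exceeding at least one of the two levels tends to $(e^{-t/2}+e^{-t'/2})/\sqrt{8\pi}$. Proposition 2 gives the asymptotic independence. Letting $t,t'\to-\infty$ after $n\to\infty$, (7) and (34) also give $P(\mathcal E_n)\to0$.

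Now set $t=0$. For $R>0$, the number of pairs with $n\hat\rho_\alpha^2>a$ is $\exp\{R\delta+o_P(\delta)\}$. This follows from (32), the variance bound in Proposition 2, and Chebyshev's inequality. If $R<2\tau_*$, then (7) and (34) show that, with probability tending to one, no pair attaining $T_n$ is among them. This proves the lower bound for $K_n$.

For $1<s\le2$, we have $H(s)\le e^{2(s^2-1)\tau^*\delta}H(1)$. Formula (33) now yields
$$\sum_\alpha P(n\hat\rho_\alpha^2\le a,\ n\omega_\alpha^2>a')\le\exp\{(s-1)(2(s+1)\tau^*-2\tau_*-R)\delta+o(\delta)\}.$$
If $R>4\tau^*-2\tau_*$, this tends to zero for $s$ close to 1. With probability tending to one, every pair attaining $T_n$ then has $n\hat\rho_\alpha^2>a$. This proves the upper bound for $K_n$. $\square$

*Proof of Theorem 1.* If (a) holds, apply Theorem 3 with $y=0$ along subsequences on which $\nu_n$ converges. This gives (b) and (c).

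If (a) fails, choose a subsequence on which $\ell/\sqrt n\to y\in(0,\infty]$. If $y=\infty$, Theorem 4 excludes (b) and (c). Otherwise we may assume $\nu_n\to\nu$. By (iii), $\Delta$ has a continuous law. The limit law in (9) is then continuous, and the limit in (10) is less than 1. Again (b) and (c) fail.

*Almost sure convergence: sufficiency.* Suppose $\ell=o(\sqrt{n/\log n})$. If $\alpha$ attains $L_n$ and $\alpha'$ attains $T_n$, then (14) gives
$$q_\alpha L_n^2\le T_n^2\le q_{\alpha'}L_n^2. \tag{35}$$

First consider those $n$ with $\ell\le n^{1/4}$. By (15), outside probability $O(n^{-2})$ all the vectors $\bar V$ have norm at most $Cn^{-3/8}$. Then (35) gives $n|T_n^2-L_n^2|\le Cn^{-1/8}$.

Now consider those $n$ with $\ell>n^{1/4}$, and let $s\in\{0,1\}$. By (21) and (28),
$$\lambda_s(a_s\mp6\log n)=n^{\pm3+o(1)}.$$
Chebyshev's and Markov's inequalities show that $\max_\alpha nY_{\alpha,s}^2$ lies in $(a_s-6\log n,\ a_s+6\log n]$ outside probability $O(n^{-2})$. Apply Proposition 1(b) with $nr^2=a_s-6\log n$. Outside a further probability $O(n^{-2})$, every pair above this level has $|U|\le C\sqrt{\log n}$. By (17), all such pairs satisfy
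$$|q_\alpha-1|\le C\big(\ell/n+\sqrt{\log n/n}\big).$$
Then (35) gives
$$n|T_n^2-L_n^2|\le C\ell\big(\ell/n+\sqrt{\log n/n}\big)=o(1).$$
The Borel–Cantelli lemma completes this direction.

*Almost sure convergence: necessity.* Suppose that $p_n$ is nondecreasing and that (1) holds almost surely. By the first part, $\log p_n=o(\sqrt n)$. Assume, for a contradiction, that
$$\log p_N\ge\eta\sqrt{N/\log N}$$
for some $\eta>0$ and infinitely many $N$. Let $N\to\infty$ through these values, and put
$$M=\lfloor N^{1/8}\rfloor,\qquad n_k=N+k\lfloor N/M\rfloor,\qquad\ell_k=\log p_{n_k}\qquad(1\le k\le M).$$
Uniformly in $k$, we have $\log p_N\le\ell_k=o(\sqrt N)$. By (20) and (28), $a_{n_k,0}=4\ell_k+O(N^{1/4})$.

Choose a constant $\vartheta>0$ so small that, for $z=\vartheta\sqrt{\log N}$, the lower bound in Proposition 1(d) is at least $N^{-1/16}$. Call $\alpha$ an *exceedance at time $n_k$* if $n_k\hat\rho_\alpha^2>a_{n_k,0}$ at that sample size. Call it *inflated* if also
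$$q_\alpha-1\ge\tau_*z/(4\sqrt N).$$
At each time the mean number of exceedances is at most 1. By Proposition 1(d), (28), and (30), the mean number of inflated exceedances is at least $cN^{-1/16}$.

Apply Lemma 1 to the indicators of inflated and uninflated exceedances at all $M$ times. Indicators are neighbors when their pairs meet. For given $k\le k'$, there are at most $Ce^{2\ell_k+\ell_{k'}}$ neighboring terms. By (20) and Lemma 3, each term of $\beta_1$, and each term of $\beta_2$ with different pairs, is at most
$$\exp\{-2\ell_k-2\ell_{k'}+O(N^{1/4})\}.$$
These terms contribute at most $M^2\exp\{-\log p_N+O(N^{1/4})\}=o(1)$.

The remaining nonzero terms involve one pair at two different times. For these, Lemma 3 applies with $\varrho\le1-c/M$. For given $k<k'$ there are at most $Ce^{\ell_k+\ell_{k'}}$ of them. Their total is therefore at most
$$M^2\exp\{-c(\log p_N)/M+O(N^{1/4})\}.$$
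This is $o(1)$, because $(\log p_N)/M\ge\eta N^{3/8}/\sqrt{\log N}$.

Thus the $2M$ counts are within $o(1)$ in total variation of independent Poisson variables. The probability that some time $n_k$ has an inflated exceedance and no uninflated one is at least
$$1-(1-cN^{-1/16})^M-o(1)\longrightarrow1.$$
At such a time, a pair attaining $L_{n_k}$ is inflated. By (35),
$$n_k(T_{n_k}^2-L_{n_k}^2)\ge3\log p_N\cdot\frac{\tau_*z}{4\sqrt N}\ge\frac34\tau_*\eta\vartheta.$$
Hence $\sup_{n\ge N}n|T_n^2-L_n^2|$ does not tend to zero in probability. This contradicts almost sure convergence. $\square$

*Proof of Remark 4.* For symmetric signs, $V_3=V_4=0$. The system (16) is invariant under $(\theta_1,\theta_2)\mapsto(-\theta_1,-\theta_2)$, so uniqueness gives $m_1=m_2=0$. By (7), (28), and Proposition 1(b), the sample means of the variables in a maximizing pair are $O_P(n^{-1/2})$. Thus $q_\alpha=1+O_P(1/n)$ at both maximizing pairs. By (35), $n(T_n^2-L_n^2)=O_P(\ell/n)=o_P(1)$. $\square$

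## Data Availability

This work is theoretical and involves no data set.
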